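\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp stability of the solution set of quasi-variational inequalities with nonexpansive obstacle maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elliptic quasi-variational inequalities (QVIs) of obstacle type with non-negative forcing terms are studied for obstacle maps that are nonexpansive in Thompson's metric. This class contains every increasing subhomogeneous map, but requires neither monotonicity nor compactness. It is shown that the whole solution set, when non-empty, is locally H\"older continuous of order $1/2$ in the forcing term, from Thompson's metric into the Hausdorff distance of the energy space. For the Dirichlet Laplacian the result is optimal in three respects: the exponent cannot be raised, no larger Lipschitz constant of the obstacle map can be allowed, and, for bounded forcing terms with non-zero limit, Thompson convergence is necessary for stability throughout the class. Consequences for optimal control are derived.
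\end{abstract}

\section{Introduction}

In a quasi-variational inequality (QVI) of obstacle type, the state $y$ is constrained by an obstacle $\Phi(y)$ that depends on the state itself. Impulse control \cite{BL} and thermoforming \cite{AHR} lead to problems of this kind. A forcing term $f$ generally produces a set $\Q(f)$ of solutions. In order to use $f$ as a control, one has to know how this set reacts to perturbations of $f$.

If $\Phi$ is increasing and $f\geq0$, then $\Q(f)$ has a smallest element $\m(f)$ and a largest element $\M(f)$ \cite{Tartar}. Alphonse, Hinterm\"uller and Rautenberg \cite{AHR} studied their stability for increasing maps $\Phi$ that are completely continuous in a suitable sense and \emph{subhomogeneous}, that is,
\begin{equation}\label{eq:subhom}
\Phi(\lambda y)\leq\lambda\Phi(y)\qquad\text{for all }\lambda>1,\ y\geq0.
\end{equation}
Their main theorem states that if $f_n\geq\nu>0$ and $f_n\to f$ in $L^\infty$, then $\m(f_n)\to\m(f)$ and $\M(f_n)\to\M(f)$, strongly in $L^2$ and weakly in the energy space $V$.

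The strongest later results known to us are the following two. Christof and Wachsmuth \cite[Theorem 3.2]{CW}, in a framework that includes parabolic problems, removed the complete continuity and proved local Lipschitz continuity of $\m$ and $\M$ from $L^\infty$ into Lebesgue spaces. In $V$ they obtain weak convergence \cite[Remark 3.3]{CW}. Alphonse, Hinterm\"uller, Rautenberg and Wachsmuth \cite{AHRW} proved a local Lipschitz estimate from $V'$ into $V$ without \eqref{eq:subhom}. They need complete continuity and a small local Lipschitz constant of $\Phi$, which makes the extremal solution isolated. All three stability theorems require $\Phi$ to be increasing and concern the two extremal solutions.

Here we assume only that $\Phi$ is nonexpansive in Thompson's metric $d$, which for positive functions is $d(y,z)=\|\log(y/z)\|_{L^\infty}$. For increasing maps this is the same as \eqref{eq:subhom}, but it also admits decreasing and non-monotone maps, for which extremal solutions need not exist. Our main result, Theorem \ref{thm:main}, gives
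\begin{equation}\label{eq:intro}
\dist_V(\Q(f),\Q(g))\leq\frac{\|F\|_{V'}}{c}\sqrt{\frac{e^{d(f,g)}-1}{2}}
\end{equation}
whenever $0\leq f,g\leq F$, $d(f,g)<\infty$ and $\Q(f)\neq\emptyset$. Here $\dist_V$ is the Hausdorff distance in $V$ and $c$ is the strong monotonicity constant of the elliptic operator. For increasing $\Phi$ the same bound holds for $\m$ and $\M$. Compared with \cite{AHR} and with \cite{CW} in this elliptic setting, monotonicity of $\Phi$ is thus removed, every solution is covered, and weak convergence in $V$ becomes strong convergence with a rate.

For the Dirichlet Laplacian we then show that the result is optimal, even among the maps admitted in \cite{AHR}. The exponent $1/2$ is attained (Theorem \ref{thm:exponent}). Moreover, for bounded $f_n,f\geq0$ with $f\neq0$, the extremal solutions converge for all these maps \emph{if and only if} $d(f_n,f)\to0$ (Theorem \ref{thm:converse}). Stability can also fail as soon as the Lipschitz constant of $\Phi$ with respect to $d$ exceeds one.

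The proofs use several known ideas. Comparison with a rescaled solution goes back at least to Laetsch \cite{Laetsch} and is central in \cite{AHR,CW}. The metric is due to Thompson \cite{Thompson}, and its link with \eqref{eq:subhom} is standard in nonlinear Perron--Frobenius theory \cite{LN}. In place of Tartar's fixed point theorem we use that of Sine \cite{Sine} and Soardi \cite{Soardi}, together with the extension technique for hyperconvex spaces \cite{AP,Baillon}.

Section \ref{sec:setting} fixes the setting and section \ref{sec:examples} contains examples. Solutions are constructed in section \ref{sec:fixed}. The main theorem is proved in section \ref{sec:stability} and its optimality in section \ref{sec:sharp}. Section \ref{sec:control} treats weaker perturbations for strictly contractive obstacle maps, and the control problem.

\subsection*{Notation}
For $\nu>0$, $L^\infty_\nu(\Omega)$ is the set of $f\in L^\infty(\Omega)$ with $f\geq\nu$ a.e., and $L^p_+(\Omega)$ is the non-negative cone of $L^p(\Omega)$. For non-empty subsets $X,Y$ of a normed space $E$ we put
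\[
\dist_E(X,Y):=\max\Big\{\sup_{x\in X}\inf_{y\in Y}\|x-y\|_E,\ \sup_{y\in Y}\inf_{x\in X}\|x-y\|_E\Big\}.
\]

\section{A class of QVIs and their control}\label{sec:setting}

\subsection{Preliminaries}
Let $H=L^2(\Omega)$ over a $\sigma$-finite measure space, with the a.e.\ order, the cone $H^+$ and the intervals $[a,b]=\{v\in H:a\leq v\leq b\}$. Every non-empty subset of an interval has a supremum and an infimum in $H$. Let $V$ be a Hilbert space, densely and continuously embedded in $H$, such that $v^+\in V$ for all $v\in V$. Put $V^+=V\cap H^+$, and order $V'$ by the cone $V'_+$ of functionals that are non-negative on $V^+$. Since $V^+$ is dense in $H^+$, the two orders agree on $H\subset V'$.

The operator $A:V\to V'$ may be nonlinear. We assume that
\begin{itemize}
\item[-] $A$ is Lipschitz continuous and $A(0)=0$;
\item[-] $\langle A(u)-A(v),u-v\rangle\geq c\|u-v\|_V^2$ for some $c>0$ and all $u,v\in V$;
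\item[-] $\langle A(u)-A(v),(u-v)^+\rangle>0$ whenever $(u-v)^+\neq0$ (T-monotonicity);
\item[-] $A(\lambda v)\leq\lambda A(v)$ for all $v\in V^+$ and $0<\lambda<1$.
\end{itemize}
The last condition is weaker than the homogeneity required in \cite{AHR}. The operator $A$ is bijective, and by T-monotonicity $A(v)\leq f$ implies $v\leq A^{-1}f$.

On each of the cones $H^+$, $V'_+$ and $[0,\infty)$, \emph{Thompson's metric} is
\[
d(a,b):=\inf\{r\geq0: e^{-r}a\leq b\leq e^ra\}\in[0,\infty].
\]
Apart from taking the value $\infty$, it is a metric. The cones are closed, so a finite infimum is attained. In particular, closed balls in $H^+$ are intervals: $B(a,r)=[e^{-r}a,e^ra]$. For $a,b\in H^+$ at finite distance we have
\begin{equation}\label{eq:pointwise}
|a-b|\leq(e^{d(a,b)}-1)\,a.
\end{equation}
If $\Omega$ has finite measure and $f,g\in L^\infty_\nu(\Omega)$, then $g\leq(1+\|f-g\|_{L^\infty}/\nu)f$, and the same holds with $f$ and $g$ exchanged. Hence
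\begin{equation}\label{eq:Linfty}
e^{d(f,g)}-1\leq\|f-g\|_{L^\infty}/\nu .
\end{equation}
By \eqref{eq:pointwise} and \eqref{eq:Linfty}, convergence for $d$ within $L^\infty_\nu(\Omega)$ is uniform convergence.

\begin{assumption}\label{ass}
The map $\Phi:H^+\to H^+$ is \emph{nonexpansive}, that is, $d(\Phi(y),\Phi(z))\leq d(y,z)$ for all $y,z\in H^+$.
\end{assumption}

\subsection{Problem formulations}
For $f\in V'_+$ and $\psi\in H^+$, let $S(f,\psi)$ be the unique solution (see \cite{Rodrigues}) of the variational inequality
\[
y\in V,\ y\leq\psi:\qquad\langle A(y)-f,v-y\rangle\geq0\quad\text{for all }v\in V,\ v\leq\psi.
\]
Writing $T_f(y):=S(f,\Phi(y))$, the QVI takes the following form.

\medskip\noindent\textbf{Problem $(\mathrm{P_{QVI}})$:} Given $f\in V'_+$, find $y\in H^+$ with $y=T_f(y)$.

\medskip
Its solution set is $\Q(f)$. By Lemma \ref{lem:S} below, $\Q(f)\subset V\cap[0,A^{-1}f]$. If $\Q(f)\neq\emptyset$, we may therefore define
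\[
\m(f):=\inf\Q(f),\qquad\M(f):=\sup\Q(f)
\]
in $H$. These need not be solutions unless $\Phi$ is increasing. Following \cite{AHR}, we consider the control problem below, where $\emptyset\neq U_{\rm ad}\subset V'_+$.

\medskip\noindent\textbf{Problem $(\mathbb P)$:} Minimize $J_1(\m(f),\M(f))+J_2(f)$ over $f\in U_{\rm ad}$.

\section{Examples of obstacle maps}\label{sec:examples}

Assumption \ref{ass} can be checked with the following elementary rules, which apply to maps between the cones $H^+$ and $[0,\infty)$.

\begin{lem}\label{lem:rules}
\begin{itemize}
\item[(i)] An increasing map is nonexpansive if and only if it is subhomogeneous. In particular, constant maps and positive linear maps are nonexpansive.
\item[(ii)] Sums and compositions of nonexpansive maps are nonexpansive.
\item[(iii)] Let $\gamma:[0,\infty)\to[0,\infty)$ be bounded, and let it be positive and locally Lipschitz on $(0,\infty)$ with $|s\gamma'(s)|\leq\gamma(s)$ a.e. Then $\gamma$ is nonexpansive. If $\Omega$ has finite measure, so is $y\mapsto\gamma\circ y$ on $H^+$.
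\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\Phi$ be increasing and subhomogeneous. If $d(y,z)\leq r$, then $\Phi(y)\leq\Phi(e^rz)\leq e^r\Phi(z)$, and symmetrically. The converse follows from $d(\lambda y,y)\leq\log\lambda$ for $\lambda>1$. Part (ii) is immediate from the definition. For (iii), the function $t\mapsto\log\gamma(e^t)$ is $1$-Lipschitz. If $d(y,z)\leq r$, then at almost every point either $y=z=0$, or both are positive and $|\log y-\log z|\leq r$.
\end{proof}

In the next two subsections $\Omega\subset\mathbb R^N$ is bounded and open, and $\gamma$ is either zero or as in Lemma \ref{lem:rules}(iii). Possible choices are the decreasing function $1/(1+s)$ and the non-monotone function $s/(1+s^2)$.

\subsection{Obstacles determined by a PDE}\label{sec:pde}
Let $\Phi_0\in L^\infty_\nu(\Omega)$ and $l\in L^\infty_+(\Omega)$. Define $\Phi(y)=\Phi_0+lz$, where $z\in H^1(\Omega)$ is the weak solution of $-\Delta z+z=\gamma(y)$ with homogeneous Neumann conditions. One may think of a mold that expands with its temperature $z$. The solution operator of this equation is linear and positive, so Assumption \ref{ass} holds, whatever the size of $l$.

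\subsection{Impulse control}\label{sec:impulse}
For $k\geq0$ and a continuous $c_0:\mathbb R^N_+\to[0,\infty)$, let
\[
\Phi(y)(x)=k+\gamma\Big(\int_\Omega y\Big)+\essinf_{\xi\geq0,\ x+\xi\in\Omega}\big(c_0(\xi)+y(x+\xi)\big).
\]
The last term is at most $c_0(0)+y(x)$ at Lebesgue points of $y$, and it is increasing and subhomogeneous in $y$. Hence Assumption \ref{ass} holds. For $\gamma=0$ this is the classical intervention operator \cite{BL}. Otherwise the fixed cost depends on the aggregate value $\int_\Omega y$.

\subsection{A QVI without extremal solutions}\label{sec:antichain}
Let $\Omega=(0,2)$, $V=H^1_0(\Omega)$ and $Av=-v''$. Put
\begin{gather*}
\eta_1(x)=\tfrac12(x(1-x))^+,\qquad\eta_2(x)=\tfrac12((x-1)(2-x))^+,\\
\ell_i(y)=\int_{i-1}^iy\Big/\int_{i-1}^i\eta_i\qquad(i=1,2).
\end{gather*}
Suppose that $v\in V^+$ is $C^2$ on $[0,1]$ and on $[1,2]$, with $v(1)=0$. Then the jump of $v'$ at $1$ is non-negative, so for every constant $s$
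\begin{equation}\label{eq:kink}
-v''\leq s\ \text{ on }(0,1)\cup(1,2)\quad\Longrightarrow\quad Av\leq s .
\end{equation}
Let $\rho(s)=\min\{2,\max\{1/2,1/s\}\}$, with $\rho(0)=2$. By Lemma \ref{lem:rules}, the decreasing map $\Phi(y)=\rho(\ell_2(y))\eta_1+\rho(\ell_1(y))\eta_2$ is nonexpansive. For $f\geq2$, \eqref{eq:kink} gives $A\Phi(y)\leq f$, so that $T_f(y)=\Phi(y)$. Therefore
\[
\Q(f)=\{t\eta_1+t^{-1}\eta_2:\ 1/2\leq t\leq2\}.
\]
This is a continuum in which no two distinct elements are comparable.

\section{Nonexpansive maps and QVI solutions}\label{sec:fixed}

We call $v\in V$ a \emph{subsolution for $(f,\psi)$} if $A(v)\leq f$ and $v\leq\psi$. The first assertion of the next lemma is classical; see \cite{Rodrigues}.

\begin{lem}\label{lem:S}
Let $f,g\in V'_+$ and $\psi,\chi\in H^+$. Then $S(f,\psi)$ is the largest subsolution for $(f,\psi)$. In particular, $S$ is increasing in both arguments and $0\leq S(f,\psi)\leq A^{-1}f$. Moreover,
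\begin{equation}\label{eq:joint}
d(S(f,\psi),S(g,\chi))\leq\max\{d(f,g),d(\psi,\chi)\}.
\end{equation}
\end{lem}

\begin{proof}
Let $y=S(f,\psi)$. Testing with $y-w$ for $w\in V^+$ gives $A(y)\leq f$. If $v$ is a subsolution, then $y+(v-y)^+\leq\psi$ is admissible, and
\[
\langle A(v)-f,(v-y)^+\rangle\leq0\leq\langle A(y)-f,(v-y)^+\rangle .
\]
T-monotonicity yields $v\leq y$. Since $0$ is a subsolution, $y\geq0$.

Suppose that the right-hand side $r$ of \eqref{eq:joint} is finite, and let $\lambda=e^{-r}$. Then $\lambda y\leq\lambda\psi\leq\chi$ and $A(\lambda y)\leq\lambda A(y)\leq\lambda f\leq g$. Hence $\lambda y\leq S(g,\chi)$. Exchanging the two problems completes the proof.
\end{proof}

The maximum in \eqref{eq:joint} is essential. It makes the ball of radius $d(f,g)$ around a fixed point of $T_f$ invariant under $T_g$, with no need for a strict contraction. To find a fixed point in that ball we use the following form of the theorem of \cite{Sine,Soardi}. We include its short proof.

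\begin{thm}[\textsc{Sine, Soardi}]\label{thm:SS}
Let $a\leq b$ in $H^+$ with $d(a,b)<\infty$. Then every nonexpansive map $T:[a,b]\to[a,b]$ has a fixed point.
\end{thm}

\begin{proof}
A chain of non-empty $T$-invariant intervals $[a_i,b_i]\subset[a,b]$ has the non-empty invariant intersection $[\sup a_i,\inf b_i]$. By Zorn's lemma there is a minimal non-empty invariant interval $I=[a_*,b_*]$. The interval $[\inf T(I),\sup T(I)]\subset I$ is invariant, so it equals $I$. Thus every interval that contains $T(I)$ contains $I$.

Let $r=d(a_*,b_*)/2<\infty$ and
\[
C:=\{x\in I:I\subset B(x,r)\}=I\cap[e^{-r}b_*,e^ra_*].
\]
This is an interval, and it contains $\max(a_*,e^{-r}b_*)$. For $x\in C$ we have $T(I)\subset B(T(x),r)$, and hence $I\subset B(T(x),r)$. So $C$ is invariant, and $C=I$. Now $a_*\in C$ gives $2r\leq r$. Therefore $I$ is a single point, which is fixed by $T$.
\end{proof}

\begin{prop}\label{prop:exist}
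Let Assumption \ref{ass} hold, let $f\in V'_+$ and put $u=A^{-1}f$.
\begin{itemize}
\item[(i)] If $\Phi$ is increasing, then $\Q(f)\neq\emptyset$ and $\m(f),\M(f)\in\Q(f)$.
\item[(ii)] If there is $\kappa\in(0,1]$ with $\Phi(y)\geq\kappa u$ for all $y\in[\kappa u,u]$, then $\Q(f)\neq\emptyset$. This is the case if $u$ is bounded and $\Phi\geq\nu>0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) By the Birkhoff--Tartar theorem \cite{Tartar}, an increasing self-map of an interval of $H$ has a smallest and a largest fixed point. Apply this to $T_f$ on $[0,u]$.

(ii) For $y\in[\kappa u,u]$, the function $\kappa u$ is a subsolution for $(f,\Phi(y))$. So $T_f$ maps $[\kappa u,u]$ into itself. It is nonexpansive by \eqref{eq:joint}, and Theorem \ref{thm:SS} applies.
\end{proof}

\section{Stability results}\label{sec:stability}

We first continue a given solution to all forcing terms in
\[
P_f:=\{g\in V'_+:d(f,g)<\infty\}.
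\]
The proof adapts the one-point extension argument of \cite{AP}; compare also \cite{Baillon}.

\begin{lem}[\textsc{Continuation}]\label{lem:branch}
Let Assumption \ref{ass} hold, $f\in V'_+$ and $y\in\Q(f)$. Then there is a nonexpansive map $s:P_f\to H^+$ with $s(f)=y$ and $s(g)\in\Q(g)$ for all $g\in P_f$.
\end{lem}

\begin{proof}
Consider the nonexpansive maps $s:D\to H^+$ with $f\in D\subset P_f$, $s(f)=y$ and $s(h)\in\Q(h)$ for all $h\in D$. Order them by extension. Zorn's lemma provides a maximal one. Suppose that there is $g\in P_f\setminus D$. For $h,h'\in D$ we have $d(s(h),s(h'))\leq d(h,g)+d(g,h')$, so that
\[
e^{-d(h,g)}s(h)\leq e^{d(h',g)}s(h').
\]
Consequently
\[
I:=\bigcap_{h\in D}B(s(h),d(h,g))=\Big[\sup_{h\in D}e^{-d(h,g)}s(h),\ \inf_{h\in D}e^{d(h,g)}s(h)\Big]
\]
is a non-empty interval. Its diameter is at most $2d(f,g)$. For $v\in I$ and $h\in D$, \eqref{eq:joint} and Assumption \ref{ass} give
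\[
d(T_g(v),s(h))=d\big(T_g(v),T_h(s(h))\big)\leq\max\{d(g,h),d(v,s(h))\}=d(g,h).
\]
Hence $T_g(I)\subset I$. By Theorem \ref{thm:SS}, $T_g$ has a fixed point $z\in I$. Setting $s(g):=z$ extends $s$, which contradicts maximality.
\end{proof}

The next lemma passes from $d$ to the energy norm. It is an inequality of Caccioppoli type, akin to the familiar square-root estimates for variational inequalities with perturbed constraints. No obstacle appears in it, which is why no regularity of $\Phi$ will be needed. Put
\[
\omega(F,\delta):=\frac{\|F\|_{V'}}{c}\sqrt{\frac{e^\delta-1}{2}} .
\]

\begin{lem}[\textsc{Energy estimate}]\label{lem:energy}
Let $y,z\in V^+$ and $F\in V'$ satisfy $A(y)\leq F$, $A(z)\leq F$ and $d(y,z)\leq\delta<\infty$. Then $\|y-z\|_V\leq\omega(F,\delta)$.
\end{lem}

\begin{proof}
We have $z-y\leq(e^\delta-1)y$ and $y-z\leq(e^\delta-1)z$. Since $F-A(y)$ and $F-A(z)$ are non-negative,
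\begin{align*}
c\|y-z\|_V^2&\leq\langle F-A(y),z-y\rangle+\langle F-A(z),y-z\rangle\\
&\leq(e^\delta-1)\big(\langle F-A(y),y\rangle+\langle F-A(z),z\rangle\big).
\end{align*}
Finally, $\langle F-A(v),v\rangle\leq\|F\|_{V'}\|v\|_V-c\|v\|_V^2\leq\|F\|_{V'}^2/(4c)$ for all $v\in V$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and let $f_0\in V'_+$ satisfy $\Q(f_0)\neq\emptyset$. Then $\Q(f)\neq\emptyset$ for all $f\in P_{f_0}$. For all $f,g\in P_{f_0}$, with $\delta:=d(f,g)$, and every $F\in V'$ with $f,g\leq F$ (for instance $F=e^\delta f$), the following hold.
\begin{itemize}
\item[(i)] Every $y_0\in\Q(f_0)$ lies on a selection $s$ of $\Q$ over $P_{f_0}$, independent of $f$, $g$ and $F$, such that
\[
s(f_0)=y_0,\qquad d(s(f),s(g))\leq\delta,\qquad\|s(f)-s(g)\|_V\leq\omega(F,\delta).
\]
\item[(ii)] The solution sets satisfy $\dist_V(\Q(f),\Q(g))\leq\omega(F,\delta)$.
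\item[(iii)] We have $d(\m(f),\m(g))\leq\delta$ and $d(\M(f),\M(g))\leq\delta$. Moreover, $\M(f),\M(g)\in V$ and
\[
\|\M(f)-\M(g)\|_V\leq\omega(F,\delta).
\]
If $\Phi$ is increasing, then also $\|\m(f)-\m(g)\|_V\leq\omega(F,\delta)$.
\end{itemize}
\end{thm}

\begin{proof}
Non-emptiness and (i) follow from Lemmas \ref{lem:branch} and \ref{lem:energy}, because $A(s(f))\leq f\leq F$ and $A(s(g))\leq g\leq F$.

Apply (i) with $f$ in place of $f_0$. For each $y\in\Q(f)$ we obtain $z\in\Q(g)$ with $d(y,z)\leq\delta$ and $\|y-z\|_V\leq\omega(F,\delta)$. The roles of $f$ and $g$ can be exchanged, which proves (ii).

For the same pair $y,z$ we have
\[
e^{-\delta}\m(g)\leq e^{-\delta}z\leq y\leq e^\delta z\leq e^\delta\M(g).
\]
As $y\in\Q(f)$ is arbitrary, $e^{-\delta}\m(g)\leq\m(f)$ and $\M(f)\leq e^\delta\M(g)$. By symmetry, the two bounds for $d$ in (iii) follow. Every $y\in\Q(f)$ is a subsolution for $(f,\M(f))$, so
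\[
\M(f)\leq S(f,\M(f))\leq\M(f).
\]
Thus $\M(f)\in V^+$ and $A(\M(f))\leq f$, and likewise for $g$. Lemma \ref{lem:energy} gives the estimate for $\M$. If $\Phi$ is increasing, then $\m(f)$ and $\m(g)$ are solutions by Proposition \ref{prop:exist}, and Lemma \ref{lem:energy} applies to them too.
\end{proof}

Together with Lemma \ref{lem:rules}(i), Proposition \ref{prop:exist}(i) and \eqref{eq:Linfty}, this yields the following statement for the perturbations considered in \cite{AHR}.

\begin{cor}\label{cor:AHR}
Let $\Omega$ have finite measure, and let $\Phi:H^+\to H^+$ be increasing and subhomogeneous. If $f,g\in L^\infty_\nu(\Omega)$ and $f,g\leq F\in V'$, then each of
\[
\dist_V(\Q(f),\Q(g)),\qquad\|\m(f)-\m(g)\|_V,\qquad\|\M(f)-\M(g)\|_V
\]
is at most $\dfrac{\|F\|_{V'}}{c\sqrt{2\nu}}\,\|f-g\|_{L^\infty}^{1/2}$.
\end{cor}

By \eqref{eq:pointwise}, the bounds for $d$ in Theorem \ref{thm:main} also give pointwise Lipschitz estimates. For $\m$ and $\M$ in the situation of Corollary \ref{cor:AHR}, such estimates are due to \cite{CW}.

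\section{Sharpness of the stability results}\label{sec:sharp}

In this section $\Omega\subset\mathbb R^N$ is bounded, open and connected, $V=H^1_0(\Omega)$ has the norm $\|\nabla v\|_{L^2}$, and $A=-\Delta$. All obstacle maps constructed below are increasing and continuous from $H^+$ into $V$. As $V$ embeds compactly in $H$, they satisfy the complete continuity hypothesis \cite[Assumption 1]{AHR}.

\subsection{The H\"older exponent}

\begin{thm}\label{thm:exponent}
Let $\Omega=(0,2)$. There is an increasing, subhomogeneous and continuous map $\Phi:H^+\to V^+$ such that $\Q(s)$ is a singleton $\{y_s\}$ for each constant forcing term $s\in[1,2]$, and
\[
\limsup_{s\downarrow1}\frac{\|y_s-y_1\|_V}{(s-1)^{1/2}}>0 .
\]
\end{thm}

\begin{proof}
Step 1: \emph{The obstacle map.} Let $\theta$ be the continuous function that vanishes outside $(1/2,2)$, equals $1$ at $1$, and is affine on $[1/2,1]$ and on $[1,2]$. For $t\geq0$ put
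\[
w(t,x)=\sum_{j\geq1}4^{-j}\theta\big(4^j(t-1)\big)\sin(2^jx),\qquad\alpha(t,x)=\frac{1+t}{4}+\frac{w(t,x)}{16}.
\]
For each $t$ at most one term is non-zero, and $w=0$ unless $1<t<3/2$. The map $t\mapsto w(t,\cdot)$ is continuous into $C^1([0,2])$. Further, $w$ is Lipschitz in $t$, and
\[
|w|\leq\tfrac14,\qquad|w_x|\leq\tfrac12,\qquad|w_{xx}|\leq1,\qquad|w_t|\leq2 .
\]
For almost every $t$ it follows that
\[
\alpha_t\geq\tfrac14-\tfrac18>0,\qquad\alpha-t\alpha_t\geq\tfrac14-\tfrac1{16}\big(\tfrac14+3\big)>0 .
\]
Hence $\alpha$ is positive and increasing in $t$, while $\alpha/t$ is decreasing. With the notation of section \ref{sec:antichain}, the map
\[
\Phi(y):=\alpha(\ell_2(y),\cdot)\,\eta_1+2\eta_2
\]
is therefore increasing, subhomogeneous and continuous into $V$.

Step 2: \emph{The solutions.} Let $s\in[1,2]$. By Proposition \ref{prop:exist}, $\Q(s)\neq\emptyset$. Let $y\in\Q(s)$. From $0\leq y\leq\Phi(y)$ we get $y(1)=0$, so $y\leq s\eta_2$ on $(1,2)$ by the maximum principle. By \eqref{eq:kink}, $s\eta_2$ is a subsolution for $(s,\Phi(y))$. Hence $y=s\eta_2$ on $(1,2)$ and $\ell_2(y)=s$. This shows
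\[
y\leq y_s:=\alpha(s,\cdot)\eta_1+s\eta_2\leq\Phi(y).
\]
On $(0,1)$ we have $|\eta_1'|\leq1/2$ and $\eta_1\leq1/8$, so
\[
-y_s''=\alpha-2\alpha_x\eta_1'-\alpha_{xx}\eta_1\leq\tfrac34+\tfrac1{16}\big(\tfrac14+\tfrac12+\tfrac18\big)<1\leq s .
\]
By \eqref{eq:kink}, $y_s$ is a subsolution for $(s,\Phi(y))$. Thus $y=y_s$.

Step 3: \emph{The rate.} For $s_j=1+4^{-j}$,
\[
y_{s_j}-y_1=4^{-j}\big(\tfrac14\eta_1+\eta_2+\tfrac1{16}\eta_1\sin(2^jx)\big).
\]
Therefore $(s_j-1)^{-1/2}\|y_{s_j}-y_1\|_V\to\|\eta_1\|_{L^2}/(16\sqrt2)>0$.
\end{proof}

\subsection{The mode of convergence}

Let $\mathscr C$ be the class of increasing, subhomogeneous maps $\Phi:H^+\to V^+$ that are globally Lipschitz from the norm of $H$ to that of $V$.

\begin{thm}\label{thm:converse}
Let $f_n,f\in L^\infty_+(\Omega)$ with $f\neq0$. The following are equivalent.
\begin{itemize}
\item[(a)] $d(f_n,f)\to0$.
\item[(b)] For every $\Phi$ that satisfies Assumption \ref{ass} and $\Q(f)\neq\emptyset$, the sets $\Q(f_n)$ are eventually non-empty and $\dist_V(\Q(f_n),\Q(f))\to0$.
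\item[(c)] For every $\Phi\in\mathscr C$, both $\m(f_n)\to\m(f)$ and $\M(f_n)\to\M(f)$ in $H$.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:main} with $F=2f$ shows that (a) implies (b). Let $\Phi\in\mathscr C$. For all $y\in\Q(f)$ and $z\in\Q(f_n)$,
\[
\m(f_n)-y\leq\m(f_n)-\m(f)\leq z-\m(f).
\]
Since $\m(f_n)$ and $\m(f)$ are solutions, $\|\m(f_n)-\m(f)\|_H\leq2\dist_H(\Q(f_n),\Q(f))$. The same argument applies to $\M$. So (b) implies (c).

Now suppose that (a) fails. We construct $\Phi\in\mathscr C$ that violates (c). There is $\Lambda>1$ such that, after passing to a subsequence, one of the following holds for all $n\geq1$:
\[
\text{(I)}\quad f_n\not\geq f/\Lambda,\qquad\qquad\text{(II)}\quad f_n\geq f/\Lambda\ \text{ and }\ f_n\not\leq\Lambda f .
\]
Let $u=A^{-1}f$. It is positive in $\Omega$ by the strong maximum principle.

Step 1: \emph{Case} (I). Put
\begin{equation}\label{eq:rankone}
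\ell(y)=\int_\Omega y\Big/\int_\Omega u,\qquad\Phi(y)=\ell(y)u .
\end{equation}
Then $\Phi\in\mathscr C$ and $\M(f)=u$. If $y\in\Q(f_n)$, then $y\leq\ell(y)u$, and both sides have the same integral. Hence $y=\ell(y)u$ and $\ell(y)f=Ay\leq f_n$. By (I) this forces $\ell(y)<1/\Lambda$. Thus $\ell(\M(f_n))<1/\Lambda$, whereas $\ell(\M(f))=1$, and (c) fails.

Step 2: \emph{Case} (II), \emph{localization of the excess.} The Lebesgue points at which $f_n-\Lambda f$ is positive form a set of positive measure. Choose one such point $x_n$ for each $n$, all distinct. After passing to a subsequence, $x_n$ converges to a point that is not a term of the sequence. Then $\inf_{j\neq n}|x_n-x_j|>0$ for each $n$. Let $D_n$ be the open Euclidean ball with center $x_n$ and radius $r_n$, and put
\[
\tau_n(x)=\frac{(r_n^2-|x-x_n|^2)^+}{2N},\qquad\beta_n=\|f_n\|_{L^\infty}.
\]
We take the $r_n$ so small that the balls are pairwise disjoint, $\overline{D_n}\subset\Omega$, $|D_n|\leq2^{-n-1}|\Omega|$, $\beta_n\|\tau_n\|_V\leq2^{-n}$, and
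\begin{equation}\label{eq:excess}
\int_{D_n}\tau_n\,(f_n-\Lambda f)>0 .
\end{equation}
The last condition can be met because $x_n$ is a Lebesgue point and $\tau_n/\int\tau_n\leq C_N/|D_n|$. The set $D_0:=\Omega\setminus\bigcup_{n\geq1}D_n$ has positive measure.

For $h\in L^\infty(\Omega)$, let $G_nh\in H^1_0(D_n)$ solve $-\Delta G_nh=h$ in $D_n$, and extend it by zero. Then $G_n1=\tau_n$ and $\int G_nh=\int\tau_nh$. If $h\geq0$, then
\begin{equation}\label{eq:green}
0\leq G_nh\leq\|h\|_{L^\infty}\tau_n,\qquad AG_nh\leq h\ \text{ in }V'.
\end{equation}
The first statement is the maximum principle. The second follows from Green's formula, because the outward normal derivative of $G_nh$ on $\partial D_n$ is non-positive.

Step 3: \emph{The obstacle map.} Define
\[
u_0=\Lambda^{-2}u,\qquad\phi=u_0+\sum_{n\geq1}\beta_n\tau_n\in V^+,\qquad w_n=u_0+(1-\Lambda^{-2})G_nf,
\]
and the positive linear functionals
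\[
\lambda_0(y)=\int_{D_0}y\Big/\int_{D_0}u_0,\qquad\lambda_n(y)=\int_{D_n}y\Big/\int_{D_n}w_n\quad(n\geq1).
\]
Choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\|\lambda_n\|_{H'}\leq1$, and set
\[
\sigma(y)=\max\Big\{1,\ \sup_{n\geq1}\big[(1-\varepsilon_n)\lambda_0(y)+\varepsilon_n\lambda_n(y)\big]\Big\},\qquad\Phi(y)=\sigma(y)\phi .
\]
The function $\sigma$ is increasing and subhomogeneous, and it is Lipschitz with constant $\|\lambda_0\|_{H'}+1$. Hence $\Phi\in\mathscr C$.

Step 4: \emph{We have $\lambda_0(\m(f))\leq1$.} Let $y=S(f,\phi)$. On $D_0$ we have $y\leq u_0$, so $\lambda_0(y)\leq1$. On $D_n$, the function $\zeta=(y-w_n)^+$ lies between $0$ and $\beta_n\tau_n$, so it belongs to $H^1_0(D_n)$. In $D_n$ we have $-\Delta y\leq f=-\Delta w_n$. Testing with $\zeta$ gives $\zeta=0$, and so $\lambda_n(y)\leq1$. Thus $\sigma(y)=1$ and $y\in\Q(f)$. It follows that $\lambda_0(\m(f))\leq\lambda_0(y)\leq1$.

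Step 5: \emph{We have $\lambda_0(\m(f_n))\geq\Lambda$ for all $n$.} Let $y\in\Q(f_n)$ and $t=\sigma(y)\geq1$, so that $y=S(f_n,t\phi)$. Suppose that $t\leq\Lambda$. By (II), the function $h=f_n-t\Lambda^{-2}f$ satisfies $0\leq h\leq\beta_n$. Let $v=tu_0+G_nh$. By \eqref{eq:green},
\[
v\leq tu_0+\beta_n\tau_n\leq t\phi,\qquad Av\leq t\Lambda^{-2}f+h=f_n .
\]
Lemma \ref{lem:S} gives $y\geq v$, and in particular $\lambda_0(y)\geq t$. Moreover, $v-tw_n=G_n(f_n-tf)$. By \eqref{eq:excess},
\[
\int_{D_n}(v-tw_n)=\int_{D_n}\tau_n(f_n-tf)>0 .
\]
Hence $\lambda_n(y)>t$, and so $\sigma(y)>t$. This contradiction shows that $t>\Lambda$. Then $\Lambda u_0\leq t\phi$ and $A(\Lambda u_0)=f/\Lambda\leq f_n$. Therefore $y\geq\Lambda u_0$ and $\lambda_0(y)\geq\Lambda$.

Steps 4 and 5 show that (c) fails in case (II) as well.
\end{proof}

In particular, in the stability theorems of \cite{AHR,CW} uniform convergence cannot be replaced by convergence in all $L^p(\Omega)$ with $p<\infty$, even if $1\leq f_n\leq2$. Nor can the bound $\nu>0$ simply be omitted: if $f\neq0$ and $\essinf f=0$, then $d(f+1/n,f)=\infty$ for all $n$.

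\subsection{The Lipschitz constant of the obstacle map}

\begin{ex}
Let $L>1$ and $u=A^{-1}1$, let $\ell$ be as in \eqref{eq:rankone}, and put $\Phi(y)=\ell(y)^Lu$. Then $d(\Phi(y),\Phi(z))\leq L\,d(y,z)$ and $u\in\Q(1)$. If $0<s<1$ and $y\in\Q(s)$, then $y\leq su$ gives $\ell(y)<1$, while $y\leq\Phi(y)$ gives $\ell(y)\leq\ell(y)^L$. Hence $\Q(s)=\{0\}$, and both $\Q$ and $\M$ jump at $s=1$.
\end{ex}

\section{Weak perturbations and problem $(\mathbb P)$}\label{sec:control}

By Theorem \ref{thm:converse}, weaker perturbations require further hypotheses. For linear $A$ and non-degenerate obstacles, a Lipschitz constant below one is enough. In the order-preserving case, this contraction mechanism is the one behind the results of Laetsch \cite{Laetsch} and of Hanouzet and Joly \cite{HJ}.

\begin{prop}\label{prop:contraction}
Let $A$ be linear, $f\in V'_+$ and $u=A^{-1}f$. Suppose that there are $\kappa\in(0,1]$ and $L\in(0,1)$ with
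\[
\Phi(y)\geq\kappa u,\qquad d(\Phi(y),\Phi(z))\leq L\,d(y,z)\qquad\text{for all }y,z\in[0,2u].
\]
Let $g\in V'_+$ satisfy $|A^{-1}(g-f)|\leq\varepsilon u$, where $0\leq\varepsilon<\kappa/2$. Then $\Q(f)=\{y_f\}$ and $\Q(g)=\{y_g\}$ are singletons, and
\[
d(y_f,y_g)\leq\delta:=\frac1{1-L}\log\frac{\kappa}{\kappa-2\varepsilon},\qquad\|y_f-y_g\|_V\leq\omega(f+g,\delta).
\]
\end{prop}

\begin{proof}
Let $w=A^{-1}(g-f)$ and $\psi\in H^+$. Then $S(f,\psi)+w-\varepsilon u$ is a subsolution for $(g,\psi)$, and $S(g,\psi)-w-\varepsilon u$ is a subsolution for $(f,\psi)$. Hence
\begin{equation}\label{eq:potential}
|S(g,\psi)-S(f,\psi)|\leq2\varepsilon u .
\end{equation}
Both solution sets lie in $[0,2u]$, and $T_f$ maps this interval into $[\kappa u,u]$. By \eqref{eq:potential}, both $T_f$ and $T_g$ map it into $I=[(\kappa-2\varepsilon)u,2u]$, which has finite diameter. By \eqref{eq:joint} they are $L$-Lipschitz on $I$. So each has a fixed point by Theorem \ref{thm:SS}, and only one. Since $y_f\geq\kappa u$, \eqref{eq:potential} gives $|T_g(y_f)-y_f|\leq(2\varepsilon/\kappa)y_f$. Therefore
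\[
d(y_f,y_g)\leq d(y_f,T_g(y_f))+d(T_g(y_f),T_g(y_g))\leq\log\frac{\kappa}{\kappa-2\varepsilon}+L\,d(y_f,y_g).
\]
This is the first estimate. The second follows from Lemma \ref{lem:energy}.
\end{proof}

\begin{cor}\label{cor:weak}
Let $\Omega\subset\mathbb R^N$ be a bounded connected open set of class $C^2$, $V=H^1_0(\Omega)$ and $A=-\Delta$. Let $2\leq p<\infty$ with $p>N$. Suppose that $\Phi=k+\Psi$, where $k>0$ is a constant and $\Psi:H^+\to H^+$ is nonexpansive and maps $L^\infty$-bounded sets to $L^\infty$-bounded sets. Then $\Q(f)=\{y_f\}$ for every $f\in L^p_+(\Omega)$. If $f_n\in L^p_+(\Omega)$ and $f_n\rightharpoonup f$ in $L^p(\Omega)$, then $y_{f_n}\to y_f$ in $V$.
\end{cor}

\begin{proof}
By $W^{2,p}$ regularity and Sobolev embedding, $A^{-1}:L^p(\Omega)\to C^1(\overline\Omega)$ is compact \cite{GT}. In particular $u=A^{-1}f$ is bounded. So $\Phi\geq\kappa u$ for some $\kappa\in(0,1]$, and $\Psi\leq K$ on $[0,2u]$ for some $K>0$. On $(-\infty,\log K]$, the function $t\mapsto\log(k+e^t)$ is Lipschitz with constant $L=K/(k+K)$. Arguing pointwise as in Lemma \ref{lem:rules}(iii), we see that the hypotheses of Proposition \ref{prop:contraction} hold. This gives unique solvability.

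If $f\neq0$, Hopf's lemma bounds $u$ from below by a positive multiple of the distance to $\partial\Omega$. The functions $A^{-1}(f_n-f)$ vanish on $\partial\Omega$ and tend to zero in $C^1(\overline\Omega)$. Hence $|A^{-1}(f_n-f)|\leq\varepsilon_nu$ with $\varepsilon_n\to0$. As $f+f_n$ is bounded in $V'$, Proposition \ref{prop:contraction} gives the claim. If $f=0$, then $y_f=0$ and $c\|y_{f_n}\|_V\leq\|f_n\|_{V'}\to0$.
\end{proof}

We return to the control problem. In contrast to \cite{AHR}, the functional $J_1$ need not be weakly lower semicontinuous.

\begin{thm}\label{thm:control}
Let $J_1:H\times V\to\mathbb R$ be bounded from below and lower semicontinuous in the norm topology, and let $J_2:U_{\rm ad}\to\mathbb R$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] Assumption \ref{ass} holds, $\Q(f)\neq\emptyset$ for all $f\in U_{\rm ad}$, and the sets $\{f\in U_{\rm ad}:J_2(f)\leq t\}$, $t\in\mathbb R$, are sequentially compact for $d$.
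\item[(ii)] The hypotheses of Corollary \ref{cor:weak} hold, $U_{\rm ad}\subset L^p_+(\Omega)$, and these sets are weakly sequentially compact in $L^p(\Omega)$.
\end{itemize}
Then $(\mathbb P)$ has a solution. In case (ii), and in case (i) for increasing $\Phi$, the space $H\times V$ may be replaced by $V\times V$.
\end{thm}

\begin{proof}
Along a minimizing sequence $J_2$ is bounded from above. So a subsequence $f_n$ converges to some $f\in U_{\rm ad}$ in the respective sense. The compactness of all sublevel sets gives $J_2(f)\leq\liminf J_2(f_n)$. In case (i), Theorem \ref{thm:main} and \eqref{eq:pointwise} give $(\m(f_n),\M(f_n))\to(\m(f),\M(f))$ in $H\times V$, and in $V\times V$ if $\Phi$ is increasing. In case (ii), Corollary \ref{cor:weak} gives convergence in $V\times V$. Hence $f$ is a minimizer.
\end{proof}

\begin{ex}
Weak compactness does not suffice in case (i). In the setting of section \ref{sec:sharp}, take $\Phi$ from \eqref{eq:rankone} with $u=A^{-1}1$. The argument given there shows that $\M(f)=(\essinf f)\,u$. On $U_{\rm ad}=\{1\leq f\leq2\}$, the functional $\|\M(f)\|_H^2+\|f-2\|_H^2$ has infimum $\|u\|_H^2$. This value is approached by taking $f=1$ on a set of small positive measure and $f=2$ elsewhere, and it is not attained.
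\end{ex}

\subsection{Applications}

\subsubsection{Obstacles determined by a PDE}
The map of section \ref{sec:pde} satisfies $\nu\leq\Phi(y)\leq\|\Phi_0\|_{L^\infty}+\|l\|_{L^\infty}\sup\gamma$, and $\Phi-\nu$ is nonexpansive. By Proposition \ref{prop:exist}(ii), Theorem \ref{thm:main} applies whenever $A^{-1}f_0$ is bounded. For the Dirichlet Laplacian on a connected $C^2$ domain, Theorem \ref{thm:control}(ii) gives an optimal control for $J_2(f)=\|f\|_{L^2}^2$ under constant box constraints $0\leq f\leq F$. The function $\gamma$ need not be monotone.

\subsubsection{Impulse control}
For the map of section \ref{sec:impulse} with $\gamma=0$, Corollary \ref{cor:AHR} gives H\"older stability of the entire solution set in $H^1(\Omega)$, for $V=H^1_0(\Omega)$ or $V=H^1(\Omega)$. This holds in every dimension, with a constant independent of $c_0$ and of $k\geq0$. If $k>0$, then for the Dirichlet Laplacian on a connected $C^2$ domain Corollary \ref{cor:weak} and Theorem \ref{thm:control}(ii) apply for every admissible $\gamma$.

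\section{Conclusion}

For elliptic obstacle-type QVIs with non-negative forcing terms, nonexpansiveness of the obstacle map in Thompson's metric is enough to make every solution stable in the energy norm, with H\"older exponent $1/2$. For the Dirichlet Laplacian, the exponent, the Lipschitz constant one and the mode of convergence of the forcing terms are optimal for this class, and they remain so for increasing, completely continuous obstacle maps. Sign-changing forcing terms and evolution problems have not been treated here.

\end{document}
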